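# Minimax rates for the adjusted band depth of square-integrable random functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjusted band depth is known to be uniformly consistent over $L^2[0,1]$ for every distribution. We show that, for bands of two or more functions, this statement cannot be supplied with a rate: for any estimator and any sequence tending to zero, there is a distribution for which the uniform error is not of that order. For a class of Lipschitz kernels containing the exponential and the Gaussian kernel, we determine the minimax error, up to constants, under every bound on the tail of the norm of the random function. The sample depth attains it. If the $p$th moment of the norm is at most one, the rate is $n^{-p/(p+2)}$ for $p<2$ and $n^{-1/2}$ for $p\ge2$. No continuity of the trajectories is assumed.

*Keywords:* Band depth, Data depth, Functional data, Gaussian width, Minimax lower bound, Rate of convergence

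*AMS subject classifications:* Primary 62G20; Secondary 62C20, 60G15

## 1. Introduction

A functional depth ranks curves by their centrality with respect to a distribution $P$. In applications it is estimated from a sample and then evaluated at curves that depend on the same sample. The relevant error is therefore the largest error over the whole function space.

Nagy and Ferraty [13] studied this error in $L^2[0,1]$ for the integrated depth [6], the $h$-mode depth [3], and the adjusted band depth. The last is the modification of the band depth [12] proposed by Gijbels and Nagy [7], in which a curve lying outside a band is weighted by its distance from the band. By Theorem 2 in [13], all three depths are uniformly consistent for every $P$. By Theorem 4 in [13], the integrated depth converges at the rate $n^{-1/2}$, again for every $P$.

Wynne and Nagy [16] later obtained the same universal rate for the $h$-mode depth with a positive definite kernel, by identifying it with a kernel mean embedding. This covers the adjusted band depth of order one, whose bands are single curves. For bands of two or more curves, we know of no rate over $L^2[0,1]$ in the literature. Rates for related depths rest on entropy restrictions on the argument [10] or on Vapnik–Chervonenkis classes [8].

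The adjusted band depth is the mean of a bounded Lipschitz function, so one might expect the rate $n^{-1/2}$ to be universal here too. We prove that it has no universal rate, and find the exact obstruction. Suppose that the bands consist of at least two curves and that the kernel satisfies (K1) and (K2) below. Over the distributions with $\mathsf P(\|X\|\ge r)\le G(r)$ for $r\ge1$, where $G$ is non-increasing and $G(1)=1$, the minimax error is of order

$$
\Delta_n(G)=\sup_{r\ge1}\ \min\Big\{G(r),\ r\sqrt{G(r)/n}\Big\}. \tag{1}
$$

Thus the rate $n^{-1/2}$ holds throughout the class exactly when $r^2G(r)$ is bounded. In particular, the second moment assumed in [13] for the treatment of noisy curves is sufficient, and no lower moment is.

Section 2 contains the definitions and Section 3 the lower bounds. In Section 4 the bounds are shown to be attained, by means of a dimension-free inequality for distances to bands. Noisy observations are discussed in Section 5. The theorems are proved in the Appendix.

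## 2. Adjusted band depth in $L^2[0,1]$

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, and $|\cdot|$ for the Euclidean norm. A *band* is a set $B=[\ell,u]=\{y:\ell\le y\le u\text{ a.e.}\}$, where $\ell\le u$ belong to $L^2[0,1]$. Its *envelope* is $\max(|\ell|,|u|)$. The distance from $x$ to $B$ satisfies

$$
d(x,B)^2=\int_0^1\big[\{x(t)-u(t)\}_+^2+\{\ell(t)-x(t)\}_+^2\big]\,\mathrm dt. \tag{2}
$$

The band of $x_1,\dots,x_J$ is $B(x_1,\dots,x_J)=[\min_jx_j,\max_jx_j]$.

**Definition** ([7, 13]). For independent $X_1,\dots,X_J\sim P$, the adjusted band depth of order $J$ is

$$
bD(x;P)=\mathrm E\,K[d\{x,B(X_1,\dots,X_J)\}].
$$

The sample depth is $bD(\cdot;P_n)$, where $P_n$ is the empirical measure of a random sample of size $n$. Two conditions on the kernel $K:[0,\infty)\to[0,\infty)$ are used.

(**K1**) $K$ is continuous, $K(0)>0$, and $K(s)\to0$ as $s\to\infty$.

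(**K2**) $K$ is Lipschitz, and $(1+s)^2|K'(s)|$ is essentially bounded.

Both hold for the kernels used in [13], namely $e^{-s}$ and the Gaussian kernel. They also hold for every compactly supported Lipschitz kernel with $K(0)>0$.

A *tail function* is a non-increasing $G:[1,\infty)\to[0,1]$ with $G(1)=1$. Let $\mathcal P_G$ consist of the distributions on $L^2[0,1]$ such that $\mathsf P(\|X\|\ge r)\le G(r)$ for all $r\ge1$. The choice $G\equiv1$ gives all distributions. Note that $n^{-1/2}\le\Delta_n(G)\le1$.

An estimator $\widehat D_n$ is any real function on $L^2[0,1]$ computed from the sample, possibly with randomization. Its error is

$$
\mathrm{err}(\widehat D_n;P)=\sup_{x\in L^2[0,1]}|\widehat D_n(x)-bD(x;P)|.
$$

Each value $\widehat D_n(x)$ is assumed to be measurable. For a given $n$ our lower bounds use only finitely many $x$, so they hold for inner as well as outer expectations. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $J$ and $K$.

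## 3. Lower bounds

**Theorem 1.** *Let $J\ge2$ and assume (K1). For every tail function $G$, every $n\ge1$ and every estimator,*

$$
\sup_{P\in\mathcal P_G}\mathrm E\,\mathrm{err}(\widehat D_n;P)\ge c\,\Delta_n(G).
$$

The example behind the theorem is the following. Take non-negative, infinitely differentiable functions $\varphi_1,\dots,\varphi_N$ with disjoint supports and common norm $a$. For $s\in\{1,\dots,N\}$ and $S\subset\{1,\dots,N\}$, put

$$
f_s=\sum_{s'\ne s}\varphi_{s'},\qquad x_S=\sum_{s\in S}\varphi_s .
$$

By (2),

$$
d\{x_S,B(0,f_s)\}=a\,\mathbf 1(s\in S). \tag{3}
$$

Suppose that most curves equal zero and the others are among the $f_s$. Then the depth of $x_S$ records the probability of $\{f_s:s\in S\}$. Since $S$ is arbitrary, estimating the depth uniformly is as hard as estimating a distribution on $N$ points in total variation. Curves of norm $r$ allow $N$ of order $r^2$.

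The difficulty persists when $P$ is not allowed to change with $n$.

**Theorem 2.** *Let $J\ge2$, assume (K1), and let $\widehat D_1,\widehat D_2,\dots$ be any estimators.*

(i) *For every positive sequence $\varepsilon_n\to0$, there is a distribution $P$ for which $\mathrm{err}(\widehat D_n;P)$ is not $\mathcal O_P(\varepsilon_n)$.*

(ii) *If $G$ is a tail function with $\sup_rr^2G(r)=\infty$, there is $P\in\mathcal P_G$ for which the error is not $\mathcal O_P(n^{-1/2})$.*

(iii) *If $G(r)=r^{-p}$ with $0<p<2$, there is $P\in\mathcal P_G$ for which the error is not $o_P\{n^{-p/(p+2)}\}$.*

*In each case $P$ can be concentrated on countably many infinitely differentiable functions.*

By part (i), the consistency theorem of [13] cannot be improved for the adjusted band depth without a restriction on $P$, even if the sample depth is replaced by another estimator.

## 4. Rates of convergence

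### 4.1. Distances to bands

The upper bound rests on the following inequality. Throughout, $g=(g_1,\dots,g_n)$ is a standard Gaussian vector.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If the envelopes of the bands $B_1,\dots,B_n$ have norm at most $R$, and $0<\rho\le R$, then*

$$
\mathrm E\sup_{\|x\|\le\rho}\ \sum_{i=1}^ng_i\,d(x,B_i)\le C\rho^{1/6}R^{5/6}\sqrt n .
$$

For $\rho=R$, formula (3) shows that the order is optimal. It also shows that about $R^2/\varepsilon^2$ bands can be shattered at scale $\varepsilon$. The uniform entropy integral therefore diverges and cannot yield Theorem 3. The exponent $1/6$ is not optimized; any positive exponent would serve below.

### 4.2. The minimax rate

**Theorem 4.** *Let $J\ge1$ and assume (K1) and (K2). For every tail function $G$ and every $n\ge1$,*

$$
\sup_{P\in\mathcal P_G}\mathrm E\sup_{x\in L^2[0,1]}|bD(x;P_n)-bD(x;P)|\le C\,\Delta_n(G).
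$$

For $J\ge2$, Theorems 1 and 4 determine the minimax error up to constants that depend on neither $n$ nor $G$.

**Corollary 1.** *Let $J\ge2$ and assume (K1) and (K2).*

(i) *Over $\{P:\mathrm E\|X\|^p\le1\}$, the minimax error is of order $n^{-p/(p+2)}$ for $0<p<2$, and of order $n^{-1/2}$ for $p\ge2$.*

(ii) *Estimators with error $\mathcal O_P(n^{-1/2})$ at every $P\in\mathcal P_G$ exist if and only if $\sup_rr^2G(r)<\infty$.*

(iii) *Let $K$ be replaced by $K(\cdot/h)$, where $0<h\le1$. Over the distributions on the unit ball, the minimax error is of order $\min\{1,1/(h\sqrt n)\}$, with constants independent of $h$.*

*The sample depth attains these rates.*

For (i), Markov's inequality places the class inside $\mathcal P_G$ with $G(r)=r^{-p}$, and the distributions used to prove Theorem 1 for this $G$ satisfy $\mathrm E\|X\|^p\le1$. Part (ii) combines Theorem 4 with Theorem 2(ii). For (iii), divide all functions by $h$ and take $G(r)=\mathbf 1(r\le1/h)$.

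Part (iii) limits how quickly the adjustment may be removed. Consistency, uniformly over distributions on the unit ball, is possible exactly when $h\sqrt n\to\infty$.

## 5. Noisy random functions

In the model of [13], $X_i$ is seen at $m_i$ random times with additive noise. Such data are a randomization of the complete curves. Theorems 1 and 2 therefore apply to them, however large the $m_i$ are.

For an upper bound, let $\widetilde P_n$ be the empirical measure of any reconstructions $\widetilde X_1,\dots,\widetilde X_n$. Replacing $X_i$ by $\widetilde X_i$ moves each boundary of a band by at most $|X_i-\widetilde X_i|$ pointwise. By (2), it changes the distance to the band by at most $\|X_i-\widetilde X_i\|$. Under the assumptions of Theorem 4, it follows that for $P\in\mathcal P_G$,

$$
\mathrm E\sup_x|bD(x;\widetilde P_n)-bD(x;P)|\le C\Big\{\Delta_n(G)+\frac1n\sum_{i=1}^n\mathrm E\min(1,\|X_i-\widetilde X_i\|)\Big\}.
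$$

Assume conditions (A1\*) and (A2)–(A5) of [13], which include bounded second moments and $\beta$-Hölder trajectories. Formula (11) of that paper gives $\mathrm E\|X_i-\widetilde X_i\|=\mathcal O\{m_i^{-\beta/(2\beta+1)}\}$ for the optimally tuned kernel smoother. The rate $n^{-1/2}$ then holds as soon as $m_i\ge i^{(2\beta+1)/(2\beta)}$. We do not claim that this condition on $m_i$ is necessary.

## Appendix. Proofs of the theoretical results

### A.1. Proof of Theorem 1

Fix $a\ge1$ with $K(a)\le K(0)/2$, and put $q_0=K(0)/(16J\sup K)$. For $r\ge2a$, let $N$ be the largest even integer with $Na^2\le r^2$, and take $f_s$ and $x_S$ as in Section 3. Then $\|f_s\|<r$ and $N\ge r^2/(2a^2)$.

For $q>0$ and $\sigma\in\{-1,1\}^{N/2}$, define the *block with parameters $(r,q,n)$* to be the measure

$$
Q_\sigma=\frac qN\sum_{s=1}^{N/2}\big\{(1+\varepsilon\sigma_s)\delta_{f_{2s-1}}+(1-\varepsilon\sigma_s)\delta_{f_{2s}}\big\},\qquad \varepsilon=\tfrac14\min\big\{1,\sqrt{N/(nq)}\big\}.
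$$

**Lemma 1.** *Let $Q$ be a fixed measure such that $Q+Q_\sigma$ has total mass $\bar q\le q_0$. Draw $\sigma$ uniformly, and then draw a sample of size $n$ from $P_\sigma=(1-\bar q)\delta_0+Q+Q_\sigma$. For any estimator, with probability at least $1/10$,*

$$
\max_S|\widehat D_n(x_S)-bD(x_S;P_\sigma)|\ge c\min\{q,r\sqrt{q/n}\}.
$$

**Proof.** Let $\sigma$ and $\sigma'$ differ in $m$ coordinates. The total variation norm of $Q_\sigma-Q_{\sigma'}$ is $v=4\varepsilon qm/N$. Let $S$ be the set of $s$ for which $Q_\sigma\{f_s\}>Q_{\sigma'}\{f_s\}$.

Expand $bD(x_S;P_\sigma)-bD(x_S;P_{\sigma'})$ according to the number $k$ of the $J$ curves that are not drawn from $(1-\bar q)\delta_0$. The term $k=0$ vanishes. Since $J\ge2$, formula (3) applies to the term $k=1$, whose absolute value is

$$
J(1-\bar q)^{J-1}\{K(0)-K(a)\}v/2\ge JK(0)v/8 .
$$

The remaining terms contribute at most

$$
v\sup K\sum_{k=2}^J\binom Jk k\bar q^{k-1}(1-\bar q)^{J-k}\le J(J-1)\bar q\,v\sup K\le JK(0)v/16 .
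$$

Hence

$$
\max_S|bD(x_S;P_\sigma)-bD(x_S;P_{\sigma'})|\ge K(0)\varepsilon qm/(2N). \tag{A.1}
$$

We now use Assouad's method [14, Chapter 2]. If $m=1$, the chi-square divergence between $P_\sigma$ and $P_{\sigma'}$ is at most $9\varepsilon^2q/N\le9/(16n)$. By Pinsker's inequality, the total variation distance between the laws of the two samples is below $3/5$. Every estimator of $\sigma$ thus errs in each coordinate with probability at least $1/5$. With probability at least $1/10$, it errs in at least a tenth of the coordinates.

Apply this to a minimizer over $\sigma'$ of $\max_S|\widehat D_n(x_S)-bD(x_S;P_{\sigma'})|$. The triangle inequality and (A.1) give an error of at least $c\varepsilon q$, as required. □

For $r\ge2a$ with $G(r)>0$, take $Q=0$ and $q=q_0G(r)$. Then $P_\sigma\in\mathcal P_G$, and Lemma 1 gives the term of (1) corresponding to $r$.

The terms with $r<2a$ are at most $2a/\sqrt n$. Fix $f$ with $\|f\|=1$, and $s\ge0$ with $K(s)\ne K(s+1)$. The distributions $(1-\theta)\delta_0+\theta\delta_f$ belong to $\mathcal P_G$. The depth of $-sf$ with respect to them is a polynomial in $\theta$, equal to $K(s)$ at zero and $K(s+1)$ at one. Its derivative is non-zero at some $\theta_0\in(0,1)$. The two-point bound [14, Chapter 2], applied to $\theta_0$ and $\theta_0+c/\sqrt n$, gives a lower bound of order $n^{-1/2}$. □

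### A.2. Proof of Theorem 2

We superpose infinitely many blocks with random signs, as in classical slow-rate constructions [4]. Choose $r_l\ge2a$, $\gamma_l\in(0,1]$ and integers $n_l$ such that

$$
r_l\uparrow\infty,\qquad n_l\uparrow\infty,\qquad \gamma_{l+1}\le\gamma_l/2,\qquad n_l\le2r_l^2/\gamma_l .
$$

Let $P$ be the sum of the blocks with parameters $(r_l,q_0\gamma_l/2,n_l)$, with the remaining mass placed at zero. All signs are independent and uniform.

Condition on the signs outside the $l$th block and apply Lemma 1. On average over the signs, the error of $\widehat D_{n_l}$ at the functions $x_S$ of that block is at least $c\gamma_l$ with probability at least $1/10$. By the reverse Fatou lemma, some fixed choice of all the signs satisfies

$$
\limsup_{l\to\infty}\mathsf P\{\mathrm{err}(\widehat D_{n_l};P)\ge c\gamma_l\}\ge1/10 .
$$

If $\gamma_l\le G(r_l)$ for all $l$, then $P\in\mathcal P_G$, because $\sum_{l:r_l\ge r}\gamma_l/2\le G(r)$.

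For (i), take $\gamma_l=2^{-l}$, choose $n_l$ with $\varepsilon_{n_l}\le4^{-l}$, and set $r_l=2an_l$.

For (ii), choose $r_l$ with $r_l^2G(r_l)\to\infty$, and put $\gamma_l=\min\{G(r_l),1/r_l\}$ and $n_l=\lceil r_l^2/\gamma_l\rceil$. A subsequence meets the requirements, and $\gamma_l\sqrt{n_l}\ge r_l\sqrt{\gamma_l}\to\infty$.

For (iii), let $r_l$ grow rapidly, and take $\gamma_l=r_l^{-p}$ and $n_l=\lceil r_l^{p+2}\rceil$. Then $\gamma_l\ge n_l^{-p/(p+2)}$. □

### A.3. Proof of Theorem 3

Here and in Section A.5, $C$ is an absolute constant. For a bounded map $F:\mathcal X\to\mathbb R^n$, its Gaussian width is

$$
\mathcal W(F;\mathcal X)=\mathrm E\sup_{x\in\mathcal X}g^\top F(x).
$$

The width is subadditive in $F$, is unchanged when $F$ is replaced by $-F$, and is the supremum of the widths over finite subsets of $\mathcal X$. We use three standard facts; see [11, Chapter 3] and [2, Chapter 5].

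(**G1**) *Sudakov–Fernique comparison.* If $|F(x)-F(x')|\le|F_1(x)-F_1(x')|$ for all $x,x'$, then $\mathcal W(F)\le\mathcal W(F_1)$. Consequently, if the increments of $F$ are bounded by the sum of those of $F_1$ and $F_2$, then $\mathcal W(F)\le\sqrt2\{\mathcal W(F_1)+\mathcal W(F_2)\}$.

(**G2**) *Concentration.* If $|F|\le s_k$ on $\mathcal X_k$, the supremum over $\mathcal X_k$ is sub-Gaussian about its mean with variance factor $s_k^2$. Hence $\mathcal W(F;\bigcup_k\mathcal X_k)$ exceeds $\sup_k\mathcal W(F;\mathcal X_k)$ by at most $\sum_ks_k$. For a union of $M$ sets, the excess is also at most $\sqrt{2\ln M}\max_ks_k$.

(**G3**) *Sudakov's inequality and its dual.* The range of $F$ can be covered by at most $\exp\{C\mathcal W(F)^2/\varepsilon^2\}$ sets of Euclidean diameter at most $\varepsilon$. For a seminorm $\mathcal N$, a Euclidean unit ball can be covered by at most $\exp[C\{\mathrm E\,\mathcal N(g)\}^2/\varepsilon^2]$ sets of $\mathcal N$-diameter at most $\varepsilon$, where $g$ is standard Gaussian in the same space.

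By scaling, assume $R=1$. Fix $\rho$ and an integer $n_0$. Let $\mathcal X=\{x:\|x\|\le\rho\}$ and $D(x)=(d(x,B_i))_{i\le n}$. Let $\Lambda<\infty$ be the smallest constant such that $\mathcal W(D;\mathcal X)\le\Lambda\sqrt n$ for all families of $n\le n_0$ bands whose envelopes have norm at most one. We shall prove that, for each $L\ge1$,

$$
\Lambda\le C_L\rho^{1/6}+C\Lambda/\sqrt L, \tag{A.2}
$$

where $C_L$ depends only on $L$. Choosing $L$ large then proves the theorem.

Write $B_i=[\ell_i,u_i]$, let $e_i$ be its envelope, and put $w=(n^{-1}\sum_ie_i^2)^{1/2}$, so that $\|w\|\le1$. Let $x^\circ$ be $x$ truncated pointwise to $[-Lw,Lw]$, and set

$$
D^\circ(x)=D(x^\circ),\qquad y_x=|x|\,\mathbf 1(|x|>Lw).
$$

**Step 1: truncated functions.** Let $Z$ consist of two copies of $\{(t,s):|s|<Lw(t)\}$, each with the measure $\mathrm d\mu=8Lw(t)\,\mathrm ds\,\mathrm dt$. Define sets $S_x\subset Z$ and functions $a_i$ on $Z$ as follows.

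- On the first copy, $S_x=\{s<x^\circ(t)\}$ and $a_i=\{s-u_i(t)\}_+/\{4Lw(t)\}$.
- On the second copy, $S_x=\{s>x^\circ(t)\}$ and $a_i=\{\ell_i(t)-s\}_+/\{4Lw(t)\}$.

With $c_i=\|(-Lw-u_i)_+\|^2+\|(\ell_i-Lw)_+\|^2$, integration in $s$ and (2) give

$$
D_i^\circ(x)^2=c_i+\int_{S_x}a_i\,\mathrm d\mu,\qquad \int_{S_x}a_i^2\,\mathrm d\mu\le D_i^\circ(x)^2 .
$$

Also $\mu(Z)\le32L^2$ and $\mu(S_x\triangle S_0)\le16L\rho$. Lemma 2 of Section A.5 yields

$$
\mathcal W(D^\circ;\mathcal X)\le C_L\rho^{1/4}\sqrt n. \tag{A.3}
$$

For $\eta\in\{\rho,\rho/2,\rho/4,\dots\}$, let $\mathcal X_\eta=\{x\in\mathcal X:\eta/2<\|y_x\|\le\eta\}$. We have $|D-D^\circ|\le\eta\sqrt n$ on $\mathcal X_\eta$, and $D=D^\circ$ outside the union of these sets. Applying (G2) to $D-D^\circ$ gives

$$
\mathcal W(D;\mathcal X)\le2\mathcal W(D^\circ;\mathcal X)+2\rho\sqrt n+\sup_\eta\mathcal W(D;\mathcal X_\eta). \tag{A.4}
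$$

Fix $\eta$ and write $D=U-T$, where $U_i=\max(D_i,\eta/4)$ and $T_i=(\eta/4-D_i)_+$.

One estimate will be needed for both terms. Suppose that a random function $\zeta\ge0$ satisfies $\mathrm E\zeta(t)^4\le Cn^2w(t)^4$ for all $t$. On $\mathcal X_\eta$ we have $\int_{\{y_x>0\}}w^2\le\eta^2$, so Hölder's inequality gives

$$
\mathrm E\sup_{x\in\mathcal X_\eta}\int y_x\zeta\le\eta^{3/2}\,\mathrm E\Big(\int_{\{w>0\}}\zeta^4/w^2\Big)^{1/4}\le C\eta^{3/2}\sqrt n. \tag{A.5}
$$

**Step 2: the term $U$.** Put $F_i=D_i^2-(D_i^\circ)^2$. On $\mathcal X_\eta$ we have $D_i^\circ\le D_i+\eta\le5U_i$. Dividing a difference of squares by $U_i(x)+U_i(x')$, we obtain

$$
|U_i(x)-U_i(x')|\le5|D_i^\circ(x)-D_i^\circ(x')|+2\eta^{-1}|F_i(x)-F_i(x')|. \tag{A.6}
$$

Let $\pi_{it}(s)$ be the point of $[\ell_i(t),u_i(t)]$ nearest to $s$. Then

$$
F_i(x)=\|x\|^2-\|x^\circ\|^2-2\int_0^1\int_{x^\circ(t)}^{x(t)}\pi_{it}(s)\,\mathrm ds\,\mathrm dt .
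$$

Consequently $g^\top F(x)\le\eta^2|\sum_ig_i|+2\int y_x\zeta$, where $\zeta(t)=\sup_s|\sum_ig_i\pi_{it}(s)|$.

Each $\pi_{it}$ is non-decreasing, so

$$
\sum_i\{\pi_{it}(s)-\pi_{it}(s')\}^2\le|\tau(s)-\tau(s')|,\qquad \tau(s)=\sum_i\{u_i(t)-\ell_i(t)\}\pi_{it}(s).
$$

The range of $\tau$ has length at most $4nw(t)^2$, and $\sum_i\pi_{it}(s)^2\le nw(t)^2$. Sudakov–Fernique comparison with Brownian motion at time $\tau(s)$, followed by concentration, gives $\mathrm E\zeta(t)^4\le Cn^2w(t)^4$. By (A.5), $\mathcal W(F;\mathcal X_\eta)\le C\eta^{3/2}\sqrt n$. Now (A.3), (A.6) and (G1) imply

$$
\mathcal W(U;\mathcal X_\eta)\le C_L\rho^{1/4}\sqrt n. \tag{A.7}
$$

**Step 3: the term $T$.** We show that $T(x)$ has few non-zero coordinates, and that they can be covered by index sets drawn from small families.

Put $v_i(x)=11\eta^{-2}\langle e_i,y_x\rangle$. Since $D_i(x)^2\ge\|y_x\|^2-2\langle e_i,y_x\rangle$, we have $v_i(x)>1$ whenever $T_i(x)>0$. Write $|v|_q=(n^{-1}\sum_i|v_i|^q)^{1/q}$. Then

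$$
|v(x)|_1\le11\eta^{-2}\langle w,y_x\rangle\le11/L .
$$

By (A.5) with $\zeta=|\sum_ig_ie_i|$, we have $\mathcal W(v;\mathcal X_\eta)\le C\sqrt{n/\eta}$. By Sudakov's inequality, the logarithmic covering number of $v(\mathcal X_\eta)$ at $|\cdot|_2$-diameter $\varepsilon$ is at most $C\eta^{-1}\varepsilon^{-2}$.

Next apply the dual inequality in the span of the $e_i$, with the seminorm $y\mapsto|(\langle e_i,y\rangle)_i|_4$. Its Gaussian mean is at most $3^{1/4}$. The logarithmic covering number of $v(\mathcal X_\eta)$ at $|\cdot|_4$-diameter $\varepsilon$ is therefore at most $C\eta^{-2}\varepsilon^{-2}$.

Intersect the two covers, taken at diameters $\varepsilon\eta^{1/3}$ and $\varepsilon\eta^{-1/6}$, respectively. Since $|v|_3\le|v|_2^{1/3}|v|_4^{2/3}$, the logarithmic covering number at $|\cdot|_3$-diameter $\varepsilon$ is at most $C\eta^{-5/3}\varepsilon^{-2}$.

For each $j\ge0$ we can thus choose a map $v^j$ on $\mathcal X_\eta$, taking at most $\exp(C\eta^{-5/3}4^jL^2)$ values, with $|v^j(x)-v(x)|_3\le2^{-j}/L$. Let $I_j(x)$ be the set of $i$ for which $j$ is the first index such that

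$$
v_i^j(x)>1-1/(j+2).
$$

These sets are disjoint and cover the support of $T(x)$. Since $I_j$ is determined by $v^0,\dots,v^j$, it takes at most $\exp(C\eta^{-5/3}4^jL^2)$ values.

Markov's inequality gives $\#I_0(x)\le24n/L$. For $j\ge1$, the coordinates of $v^j-v^{j-1}$ in $I_j$ exceed $(j+2)^{-2}$, whereas $|v^j-v^{j-1}|_3\le3\cdot2^{-j}/L$. Hence, for all $j\ge0$,

$$
\#I_j(x)\le N_j:=27(j+2)^68^{-j}n/L .
$$

For a fixed set $I$, the vector $(T_i)_{i\in I}$ has length at most $\eta\sqrt{\#I}$. Its width is at most $\Lambda\sqrt{\#I}$, by (G1) and the definition of $\Lambda$. Apply (G2) to the possible values of $I_j$ and sum over $j$:

$$
\mathcal W(T;\mathcal X_\eta)\le\sum_{j\ge0}\sqrt{N_j}\,\big(\Lambda+CL2^j\eta^{1/6}\big)\le\big(C\Lambda/\sqrt L+C_L\rho^{1/6}\big)\sqrt n .
$$

Together with (A.3), (A.4) and (A.7), this proves (A.2). □

### A.4. Proof of Theorem 4

We may assume $n\ge\max(J,2)$. The sample depth differs from the corresponding U-statistic by at most $C/n$. The U-statistic is an average of means over $N=\lfloor n/J\rfloor$ disjoint groups of $J$ curves [9]. Jensen's inequality and symmetrization bound the expected error by

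$$
\frac Cn+\frac Cn\,\mathrm E\sup_x\Big|\sum_{i=1}^Ng_iK\{d(x,B_i)\}\Big|, \tag{A.8}
$$

where the $B_i$ are independent bands of $J$ curves from $P$. All summands tend to zero as $\|x\|\to\infty$, so the absolute value can be removed at the cost of a factor two.

Let $r_i$ be the largest norm among the curves forming $B_i$. The envelope of $B_i$ has norm at most $Jr_i$. Let $j_*\ge1$ be the first integer with $nG(2^{j_*})\le4^{j_*}$. By (1),

$$
G(2^{j_*})\le\Delta_n(G),\qquad 2^j\sqrt{nG(2^j)}\le n\Delta_n(G)\quad(0\le j<j_*).
$$

The expected number of indices with $r_i\ge2^{j_*}$ is at most $nG(2^{j_*})$. They contribute at most $C\Delta_n(G)$ to (A.8), and we discard them.

Divide the other indices into $I_0=\{i:r_i<2\}$ and $I_j=\{i:2^j\le r_i<2^{j+1}\}$ for $1\le j<j_*$. The count $\#I_j$ is binomial, with mean at most $nG(2^j)$, and $nG(2^j)>4^j$. Thus

$$
\mathrm E\max_{j<j_*}\frac{\#I_j}{nG(2^j)}\le1+\sum_{j\ge0}2^{-j}=3 .
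$$

It follows that $\Xi=\max_{j<j_*}2^j\sqrt{\#I_j}$ satisfies $\mathrm E\,\Xi\le\sqrt3\,n\Delta_n(G)$.

Condition on the bands. Put $\mathcal X_0=\{\|x\|\le J\}$ and $\mathcal X_k=\{J2^{k-1}<\|x\|\le J2^k\}$ for $k\ge1$. Let $F^j(x)=(K\{d(x,B_i)\})_{i\in I_j}$.

If $k\le j+2$, use (G1) and Theorem 3 with $\rho=J2^k$ and $R=J2^{j+2}$. Since $K$ is bounded and Lipschitz,

$$
\mathcal W(F^j;\mathcal X_k)\le C2^{(k-j)/6}\,\Xi,\qquad \sup_{\mathcal X_k}|F^j|\le C2^{-j}\,\Xi .
$$

If $k\ge j+3$, then $d(x,B_i)\ge2^{k-2}$ for $x\in\mathcal X_k$ and $i\in I_j$. On $[2^{k-2},\infty)$, the kernel is bounded by $C2^{-k}$ and has Lipschitz constant at most $C4^{-k}$. Theorem 3 with $\rho=R=J2^k$ gives

$$
\mathcal W(F^j;\mathcal X_k)+\sup_{\mathcal X_k}|F^j|\le C2^{-k-j}\,\Xi .
$$

Summing over $j$, the full vector has width at most $C\Xi$ on $\mathcal X_k$, and length at most $C2^{-k}\Xi$ there. By (G2), its width on $L^2[0,1]$ is at most $C\Xi$. Substitution in (A.8) completes the proof. □

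### A.5. An auxiliary result for the proof of Theorem 3

**Lemma 2.** *Let $(Z,\mu)$ be a finite measure space. Let $S_0$ and $S_x$, $x\in\mathcal X$, be measurable sets with $\mu(S_x\triangle S_0)\le\delta$. Suppose that $D:\mathcal X\to[0,\infty)^n$ satisfies*

$$
D_i(x)^2=c_i+\int_{S_x}a_i\,\mathrm d\mu,\qquad \int_{S_x}a_i^2\,\mathrm d\mu\le D_i(x)^2
$$

*for constants $c_i\ge0$ and measurable functions $a_i\ge0$. Then*

$$
\mathcal W(D;\mathcal X)\le C\{\delta\mu(Z)\}^{1/4}\sqrt n .
$$

The proof reveals the maximizer of $g^\top D(x)$ in stages. It draws on chaining with mutual information [1], on decompositions into measures of small covariance at a small cost in entropy [5], and on the choice of approximations by penalization at each scale [15]. The step specific to our problem is inequality (A.12).

**Proof.** We may take $\mathcal X$ finite. Averaging the $a_i$ over the atoms of the algebra generated by the sets preserves the assumptions, so we may also take $Z$ finite. Write $\mu_z$ and $a_{iz}$ for the masses and values. By a limiting argument, assume $c_i>0$.

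Put $p_z(x)=\mathbf 1(z\in S_x)$. For a distribution $\nu$ on $\mathcal X$, write $\nu(f)$ for the mean of $f$, and define

$$
\bar p_z=\nu(p_z),\qquad \Phi(\nu)=\sum_z\mu_z(\bar p_z^{1/2}-\bar p_z),\qquad \Gamma(\nu)=\operatorname{cov}_\nu(D).
$$

Let $\Sigma_\theta(\nu)$ be the covariance matrix of $(\mu_z^{1/2}\bar p_z^{-\theta}p_z)_z$. Terms with $\bar p_z=0$ are always taken to be zero.

Let $\xi$ be a maximizer of $g^\top D(x)$, and let $\pi$ be its distribution. Since $\sqrt s-s\le\sqrt{\min(s,1-s)}$ on $[0,1]$, the Cauchy–Schwarz inequality gives $\Phi(\pi)\le\{\delta\mu(Z)\}^{1/2}$. If $\Phi(\pi)=0$, then $D(\xi)$ is constant and the width is zero. Otherwise, multiply $\mu$ and the $c_i$ by a common factor so that $\Phi(\pi)=1$. It remains to show that $\mathrm E\,g^\top D(\xi)\le C\sqrt n$.

**Step 1: a filtration.** Choose $k_0\in\mathbb Z$ with $2^{k_0}\operatorname{tr}\Gamma(\pi)\le n$, and set $\nu_{k_0}=\pi$. Let $\operatorname{Ent}$ denote Shannon entropy, and put

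$$
\Psi_k(\nu)=4\cdot2^k\Phi(\nu)+4^kn^{-1}\operatorname{tr}\Gamma(\nu)-\operatorname{Ent}(\nu).
$$

For $k>k_0$, write $\nu_{k-1}$ as a finite mixture $\sum_l\omega_l\nu^l$ that minimizes $\sum_l\omega_l\Psi_k(\nu^l)$. A minimizer exists because the convex hull of the graph of $\Psi_k$ is compact. Given $g$ and the earlier choices, select $\nu_k=\nu^l$ with probability $\omega_l\nu^l\{\xi\}/\nu_{k-1}\{\xi\}$.

Let $\mathcal G_k$ be generated by the choices up to time $k$. Then $\nu_k$ is the conditional distribution of $\xi$ given $\mathcal G_k$. In particular, $(\nu_k)$ is a martingale. Moreover, $g$ and $\mathcal G_k$ are conditionally independent given $\xi$.

Let $\nu=\nu_k$ and $\nu(f)=0$. Splitting $\nu$ equally into $(1+\varepsilon f)\nu$ and $(1-\varepsilon f)\nu$ cannot lower the mean of $\Psi_k$. The second derivative at $\varepsilon=0$ therefore gives

$$
2^k\sum_z\mu_z\bar p_z^{-3/2}\operatorname{cov}_\nu(p_z,f)^2+2\cdot4^kn^{-1}\sum_i\operatorname{cov}_\nu(D_i,f)^2\le\nu(f^2).
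$$

Since $f$ is arbitrary and $\bar p_z\le1$, for $k>k_0$ we have

$$
\|\Sigma_\theta(\nu_k)\|_{\rm op}\le2^{-k}\quad(0\le\theta\le3/4),\qquad \|\Gamma(\nu_k)\|_{\rm op}\le n4^{-k}. \tag{A.9}
$$

Put $V_k=\mathrm E\operatorname{tr}\Gamma(\nu_k)$. Let $\mathcal I_k=\operatorname{Ent}(\pi)-\mathrm E\operatorname{Ent}(\nu_k)$ be the mutual information between $\xi$ and $\mathcal G_k$. Comparison with the trivial mixture shows that

$$
\mathcal I_k-\mathcal I_{k-1}\le4\cdot2^k\,\mathrm E\{\Phi(\nu_{k-1})-\Phi(\nu_k)\}+4^kV_{k-1}/n .
$$

All sums over $k$ below are over $k>k_0$. Multiplying by $2^{-k}$ and summing yields

$$
\sum_k2^{-k}\mathcal I_k\le8+\frac2n\sum_k2^kV_{k-1}. \tag{A.10}
$$

A distribution with mean $m$ has Kullback–Leibler divergence at least $|m|^2/2$ from the standard Gaussian law. By data processing, $\mathrm E|\mathrm E(g\mid\mathcal G_k)|^2\le2\mathcal I_k$. Also $V_k\to0$ by (A.9). Hence

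$$
\mathrm E\,g^\top D(\xi)=\sum_k\mathrm E\,g^\top\{\nu_k(D)-\nu_{k-1}(D)\}\le\sum_k\sqrt{2\mathcal I_kV_{k-1}} .
$$

By (A.10), the Cauchy–Schwarz inequality and the choice of $k_0$, it suffices to prove

$$
\sum_k2^kV_k\le Cn. \tag{A.11}
$$

**Step 2: a covariance inequality.** For a distribution $\nu$, define a matrix $A=A(\nu)$ and a vector-valued function $\widetilde p$ by

$$
A_{iz}=(\mu_z/\bar p_z)^{1/2}a_{iz}\,\nu(p_z/D_i),\qquad \widetilde p_z=(\mu_z/\bar p_z)^{1/2}p_z .
$$

The Cauchy–Schwarz inequality gives $\nu(p_z/D_i)\nu(p_zD_i)\ge\bar p_z^2$ and $\nu(D_i)\nu(1/D_i)\ge1$. Therefore

$$
\begin{aligned}
\operatorname{cov}_\nu\{(A\widetilde p)_i,D_i\}
&=\sum_z\mu_za_{iz}\,\nu(p_z/D_i)\{\nu(p_zD_i)/\bar p_z-\nu(D_i)\}\\
&\ge\nu(D_i^2)-c_i-\nu(D_i)\,\nu(D_i-c_i/D_i)\\
&\ge\operatorname{var}_\nu(D_i).
\end{aligned} \tag{A.12}
$$

Put $H(\nu)=AA^\top/n$. Take $\nu=\nu_k$, and let $\alpha_j$ and $\beta_j$ be orthonormal left and right singular vectors of $A$. Let $\lambda_{kj}$ be the corresponding eigenvalues of $2^kH(\nu_k)$, and set

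$$
s_j=2^k\beta_j^\top\Sigma_{1/2}\beta_j,\qquad t_j=4^kn^{-1}\alpha_j^\top\Gamma\alpha_j .
$$

By (A.9), both $s_j$ and $t_j$ lie in $[0,1]$. Summing (A.12) over $i$ gives

$$
4^kn^{-1}\operatorname{tr}\Gamma\le\sum_j\sqrt{\lambda_{kj}s_jt_j}.
$$

If $\lambda_{kj}>1$, bound the summand by $\lambda_{kj}^{1/2}$. Otherwise, Young's inequality bounds it by $(t_j+\lambda_{kj}^{6/5}+s_j^6)/2$. Since $\sum_jt_j\le4^kn^{-1}\operatorname{tr}\Gamma$, we obtain

$$
4^kn^{-1}\operatorname{tr}\Gamma\le2\sum_j\phi(\lambda_{kj})+\operatorname{tr}\{(2^k\Sigma_{1/2})^6\},\qquad \phi(\lambda)=\min(\lambda^{6/5},\lambda^{1/2}). \tag{A.13}
$$

We now sum each term on the right over $k$, with weights $2^{-k}$.

**Step 3: the first term.** The second assumption of the lemma implies

$$
\operatorname{tr}H(\nu)\le\frac1n\sum_i\nu\Big(\sum_z\mu_za_{iz}^2p_z/D_i^2\Big)\le1 .
$$

For a fixed vector $\alpha$, the quantity $\alpha^\top H(\nu)\alpha$ is a sum of terms $\nu(p_zh_z)^2/\nu(p_z)$, with functions $h_z$ that do not depend on $\nu$. It is therefore convex in $\nu$. So is

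$$
\operatorname{tr}\{H(\nu)-sI\}_+=\max_\Pi\operatorname{tr}[\Pi\{H(\nu)-sI\}],
$$

where the maximum is over orthogonal projections. Thus $M_k(s)=\mathrm E\operatorname{tr}\{H(\nu_k)-sI\}_+$ is non-decreasing in $k$, and lies in $[0,1]$ for $s>0$. For $\lambda>0$,

$$
\begin{aligned}
2^{-k-1}\lambda\,\mathrm E\#\{j:\lambda_{kj}>\lambda\}
&\le M_k(2^{-k-1}\lambda)-M_k(2^{-k}\lambda)\\
&\le M_{k+1}(2^{-k-1}\lambda)-M_k(2^{-k}\lambda).
\end{aligned}
$$

The last expression telescopes in $k$. Consequently,

$$
\sum_k2^{-k}\,\mathrm E\sum_j\phi(\lambda_{kj})\le2\int_0^\infty\frac{\phi'(\lambda)}\lambda\,\mathrm d\lambda=14. \tag{A.14}
$$

**Step 4: the second term.** The matrix $\Sigma_\theta$ has the same eigenvalues as $\Sigma_0^{1/2}\operatorname{diag}(\bar p_z^{-2\theta})\Sigma_0^{1/2}$. For all $s,\varepsilon>0$ we have $s^{-1}\le\varepsilon^{-2}+\varepsilon s^{-3/2}$.

Let $\kappa_{kj}\in[0,1]$ be the ordered eigenvalues of $2^k\Sigma_0(\nu_k)$. By (A.9) and the monotonicity of eigenvalues, the $j$th eigenvalue of $2^k\Sigma_{1/2}(\nu_k)$ is at most

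$$
\inf_{\varepsilon>0}(\varepsilon^{-2}\kappa_{kj}+\varepsilon)\le2\kappa_{kj}^{1/3}.
$$

The second term of (A.13) is therefore at most $64\sum_j\kappa_{kj}^2$.

For $l\ge1$, let $N_{kl}=\#\{j:\kappa_{kj}>2^{-l}\}$. By the law of total covariance, the matrix

$$
\Sigma_0(\nu_k)-\mathrm E\{\Sigma_0(\nu_{k+l+1})\mid\mathcal G_k\}
$$

is positive semi-definite. By (A.9), its quadratic form is at least $2^{-k-l-1}$ at each of the $N_{kl}$ leading orthonormal eigenvectors of $\Sigma_0(\nu_k)$. Its trace is thus at least $2^{-k-l-1}N_{kl}$.

Take expectations and sum over $k$. Since $\operatorname{tr}\Sigma_0(\pi)\le2\Phi(\pi)=2$, this gives

$$
\sum_k2^{-k}\,\mathrm EN_{kl}\le(l+1)2^{l+2}.
$$

Hence

$$
\sum_k2^{-k}\,\mathrm E\sum_j\kappa_{kj}^2\le\sum_{l\ge1}4^{1-l}(l+1)2^{l+2}\le C .
$$

Together with (A.13) and (A.14), this proves (A.11), and the lemma follows. □
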